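# Mean Field Relaxation Modes of Undirected Small-World Networks and Their Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbations of a diffusively coupled network die out along the slowest eigenvectors of its graph Laplacian. For small-world networks, mean field theory makes these modes plane waves, but only because the averaged network is translation invariant. Here we show that the validity of this prediction depends on dimension. We take a $d$-dimensional periodic lattice with $N$ nodes and degree $k\gg\log N$. Each edge is cut with a probability $q$ bounded away from one and reinserted between two uniformly random nodes, with multiple edges allowed. For $d\ge4$ we prove that, with high probability, all nontrivial eigenvalues, measured from one renormalized offset, take their mean field values up to a vanishing relative error. If also $k\ll N$, any fixed number of slowest modes are uniformly close to combinations of plane waves of the predicted wavelength. For $d\le3$ and fixed $q$ the same holds when $k\ge N^{(4-d)/(4+d)}\log N$. At degrees smaller than this by a fixed power of $N$, the slowest mode is asymptotically orthogonal to every plane wave. In this sense four is the upper critical dimension of the mean field theory.

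## I. Introduction

The Laplacian of a network governs how it approaches consensus, equilibrium or synchrony. Its eigenvalues set the time scales, and its eigenvectors are the patterns that survive on those time scales. For small-world networks [1], Grabow, Grosskinsky, Kurths and Timme [2,3] replaced the random Laplacian by its average, obtained one formula for the spectrum, and tested it numerically. Their discussion leaves two matters open. One is the extension to higher dimensions. The other concerns the eigenvectors: those of the averaged network are plane waves for all parameters, so averaging cannot tell whether the true modes are.

Monasson [4] studied these modes by numerical and approximate methods. Rigorous work on small worlds has determined orders of mixing and relaxation times [5,6] and the limiting eigenvalue density [7]. Such results do not resolve individual slow modes. Perturbation theory in operator norm [8] does, but at fixed $q$ it needs at least $k\gg N^{4/(4+d)}$, a power of $N$ in every dimension.

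The closest results concern models without shortcuts. A localization transition with exponent $3/5$, which agrees with ours for $d=1$, was recently established at the spectral edge of band random graphs [9]. The edge of centered random band matrices has different exponents [10]. That dimension four is marginal for a weak random potential is a classical prediction [11], and the four-dimensional Anderson Hamiltonian has been studied rigorously at weak coupling [12].

Here we prove that for $d\ge4$ the mean field description of the slow modes holds as soon as $k\gg\log N$, although the random part of the Laplacian may exceed the level spacing by a power of $N$. For $d\le3$ we identify the power of $N$ at which the description fails.

Section II defines the model and Section III states the results. Section IV proves concentration of the resolvent, an approach also taken for the Anderson model in [13]. Section V determines its mean. There we adapt the cavity interpolation of spin glass theory [14] to remove the shortcuts, apply a ground state transformation as in landscape theory [15], and close a bootstrap of the kind used in the lace expansion [16]. Section VI extracts eigenvalues and eigenvectors, Section VII treats the breakdown for $d\le3$, and Section VIII concludes.

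## II. Network relaxation dynamics

### A. Linear relaxation

For an edge $\{x,y\}$ put $b=\mathbb 1_x-\mathbb 1_y$, where $\mathbb 1_x$ is the unit vector at $x$. Let $H=\sum_{\rm edges}bb^{\mathsf T}$, which is minus the Laplacian of [3]. A perturbation $f$ evolves by $\dot f=-Hf$.

Constant vectors have eigenvalue $\lambda_1=0$. The eigenvalues $\lambda_2\le\dots\le\lambda_N$ on vectors of mean zero are the relaxation rates, and the corresponding eigenvectors are the relaxation modes.

### B. Rewired lattices

The nodes form the torus $(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$. Initially $x$ and $y$ are joined if $0<|x-y|_\infty\le R$, where $2R+1\le L$. The degree is $k=(2R+1)^d-1$.

Each edge is cut independently with probability $q\in(0,q_0]$, where $q_0<1$ is fixed. Each cut edge is put back as a *shortcut* between two independent uniform nodes. Multiple edges add up and loops have no effect. Networks without multiple edges are treated in Section VI D. We write $\rho=qk$.

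Both $k$ and $q$ may depend on $N$, and $a\ll b$ means $a/b\to0$. The constants $c,C>0$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $d$ and $q_0$ unless indicated. We write $\langle f\rangle=N^{-1}\sum_xf(x)$ and $(f,g)=\sum_x\overline{f(x)}g(x)$. Unmarked norms are Euclidean or operator norms.

## III. Mean field spectrum and main results

### A. The spectrum and its small parameter

For wave vectors $p\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$, let $e_p(x)=e^{ip\cdot x}$ and $\hat e_p=e_p/\sqrt N$. For $p\ne0$ we have $(\mathbb EH)e_p=(\rho+\varepsilon(p))e_p$, where
$$
\varepsilon(p)=(1-q)\Big[k+1-\prod_{i=1}^d\frac{\sin((2R+1)p_i/2)}{\sin(p_i/2)}\Big]\asymp k\min(1,R^2|p|^2).\tag{3.1}
$$
This is the $d$-dimensional counterpart of the formula in [3]. We order these values as $\varepsilon_2\le\dots\le\varepsilon_N$. The lowest levels are separated on the scale $\varepsilon_2\asymp k(k/N)^{2/d}$.

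For $0\le m\le2k$ define
$$
A_m=\frac1N\sum_{p\ne0}\frac1{\varepsilon(p)+m},\qquad B_m=\frac1N\sum_{p\ne0}\frac1{(\varepsilon(p)+m)^2},
$$
$$
\delta_m=\sqrt{\rho B_m\log N}+A_m\log N.\tag{3.2}
$$
Summation of (3.1) gives
$$
A_0\asymp\frac1k+\frac1{k^2}\begin{cases}N/k&d=1\\ \log(N/k)&d=2\\ 1&d\ge3\end{cases}\qquad
\rho B_0\asymp\frac qk+\begin{cases}\alpha&d\le3\\ qk^{-2}\log(N/k)&d=4\\ qk^{-2}&d\ge5\end{cases}
$$
where
$$
\alpha=q\,N^{(4-d)/d}\,k^{-(4+d)/d}.\tag{3.3}
$$
Consider the condition
$$
k\gg\log N,\qquad\text{and also }k^2\sqrt q\gg\log N\text{ if }d=1.\tag{3.4}
$$
Under (3.4), $\delta_0\to0$ always holds for $d\ge4$. For $d\le3$ it holds when $\alpha\log N\to0$.

### B. Results

Let $\Pi$ be the projection onto vectors of mean zero. Let $G=G(z)$ be the inverse of $\Pi(H-z)\Pi$ on that space, extended by $Ge_0=0$.

**Theorem 1 (resolvent).** If $0\le m\le2k$ and $\delta_m\le c$, there is a deterministic $z_m$ such that, with probability at least $1-N^{-10}$, we have $z_m<\lambda_2$ and
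$$
\max_{p\ne0}\big\|(\varepsilon(p)+m)G(z_m)e_p-e_p\big\|_\infty\le C\delta_m,
$$
$$
\Big\|G(z_m)-\sum_{p\neq0}\frac{\hat e_p\hat e_p^*}{\varepsilon(p)+m}\Big\|\le\frac{C\delta_m}{\varepsilon_2+m}.
$$

**Theorem 2 (rates and modes).** Suppose $\delta_0\le c$. Then
$$
z_0=\rho(1-2A_0)+O\big(\delta_0(\rho A_0+\varepsilon_2)\big),\tag{3.5}
$$
and each of the following holds with probability at least $1-N^{-10}$.

(a) For all $2\le l\le N$,
$$
|\lambda_l-z_0-\varepsilon_l|\le C\delta_0\,\varepsilon_l .
$$

(b) Fix $l\ge2$ and suppose $\delta_0+k/N\le c_l$. Let $p_l$ be the $l$-th shortest wave vector, with $p_1=0$. For every eigenvector $v$ of $\lambda_l$ with $\langle|v|^2\rangle=1$, there is $w\in\operatorname{span}\{e_p:|p|=|p_l|\}$ with $\|v-w\|_\infty\le C_l\delta_0$.

**Theorem 3 (breakdown).** Let $d\le3$. Assume (3.4) and $\alpha\ge N^\theta$ for a fixed $\theta>0$. For large $N$, with probability at least $1-N^{-10}$, every unit eigenvector $v$ of $\lambda_2$ with mean zero satisfies
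$$
\max_p|(\hat e_p,v)|^2\le C_\theta/\log N .
$$

At fixed $q$, the degree needed for the slowest mode to be of mean field form is therefore as follows. The first three entries are exact up to factors $N^{o(1)}$.

| $d$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| degree | $N^{3/5}$ | $N^{1/3}$ | $N^{1/7}$ | $\log N$ |

The last entry has the optimal order. A node is isolated with probability about $(qe^{-q})^k$, and the usual second moment count shows that isolated nodes exist with high probability when $k\le c_q\log N$.

The correction to the offset in (3.5) cannot be dropped. It is of order $q$ when $d\ge3$, so at fixed $q$ and polylogarithmic $k$ it far exceeds $\varepsilon_2$.

## IV. Concentration of the resolvent

In Sections IV and V we fix $m$, write $A,B,\delta$ for $A_m,B_m,\delta_m$, and assume that $\delta$ is small. We use without comment that
$$
A\gtrsim k^{-1},\quad B\gtrsim k^{-2},\quad B/N\le A^2,\quad \varepsilon_2\gtrsim N^{-2},\quad \delta\gtrsim N^{-1}.
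$$
In particular $k$ and $N$ are large. *With overwhelming probability* (w.o.p.) means with probability at least $1-N^{-100}$.

### A. Poisson rewiring

We build $H$ from a Poisson process $\omega$ with three kinds of points.

1. *Cut marks* fall on each lattice edge with intensity $-\log(1-q)$. An edge with at least one mark is absent.
2. *Shortcuts* fall on each ordered pair of nodes with intensity at most $\rho/(2N)$.
3. *Leaks* $(x,\gamma)$, with $\gamma\ge0$, fall on each node $x$ with total intensity at most $\rho$. A leak adds $(1+\gamma)^{-1}bb^{\mathsf T}$ to $H$, with $b=\mathbb 1_x$.

Adding or removing a point changes $H$ by $h\,bb^{\mathsf T}$ with $|h|\le1$. The intensity $\nu$ has total mass $O(\rho N)$, and
$$
\Big\|\int bb^{\mathsf T}d\nu\Big\|\lesssim\rho .\tag{4.1}
$$
Let $\mathbb P_0$ be the law with shortcut intensity exactly $\rho/(2N)$ and no leaks.

It suffices to prove the theorems under $\mathbb P_0$ with failure probability $N^{-80}$. To see this, let $b_n$ and $s_n$ be the $\mathbb P_0$-probabilities of having $n$ cut edges and $n$ shortcuts, respectively. Let $f_n$ be the failure probability given both. The network of Section II fails with probability $\sum_nb_nf_n$.

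The binomial law $b_n$ is that of a Poisson variable of mean $qNk/2$, conditioned on its sum with an independent one of mean $(1-q)Nk/2$ being $Nk/2$. Hence $b_n\le3Ns_n$ and
$$
(b_nf_n)^2\le3Nb_ns_nf_n\le3N^{-79}.
$$
Summing $b_nf_n$ over $n\le N^2$ proves the claim.

Write $D_\xi F=F(\omega+\xi)-F(\omega)$ for the effect of adding a point $\xi$. We use the Poincaré inequality and the Mecke formula [17]:
$$
\operatorname{Var}F\le\mathbb E\int|D_\xi F|^2\,\nu(d\xi),\qquad
\mathbb E\sum_{\xi\in\omega}F(\omega,\xi)=\mathbb E\int F(\omega+\xi,\xi)\,\nu(d\xi).
$$

### B. A self-improving bound

Let $\Phi(\omega)$ be a Hermitian matrix of order at most $N^3$. Where it is undefined we set $\|\Phi\|=\infty$. Call $\Phi$ *$(\beta,\sigma)$-regular at $\omega$* if adding or removing any one point changes it by at most $\beta$ in norm, and $\|\int(D_\xi\Phi)^2d\nu\|\le\sigma^2$.

With $\tau=80\log N$ put
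$$
S=\tau^{-1}\log\operatorname{tr}(e^{\tau\Phi}+e^{-\tau\Phi}),\qquad\text{so that}\quad\|\Phi\|\le S\le\|\Phi\|+\tfrac1{20}.
$$
Let $\chi$ equal one for $S\le0.55$, vanish for $S\ge0.75$, and be linear in $S$ in between. Products with $\chi$ are zero where $\chi=0$.

**Lemma 1.** Put $\eta=\sigma\sqrt{\log N}+\beta\log N$.

(a) If $\Phi$ is bounded and $(\beta,\sigma)$-regular everywhere, then $\|\Phi-\mathbb E\Phi\|\le C\eta$ with probability at least $1-N^{-102}$.

(b) Suppose $\eta\le c$, that $\Phi$ is $(\beta,\sigma)$-regular wherever $\|\Phi\|\le1$, and that $\mathbb P(\|\Phi\|\le\frac14)\ge\frac12$. Then w.o.p. $\|\Phi\|\le\frac25$ and $\|\Phi-\mathbb E\chi\Phi\|\le C\eta$.

*Proof.* (a) We follow the method of [18]. Give the points independent uniform arrival times in $[0,1]$. Let $M_t$ be the conditional expectation of $\Phi-\mathbb E\Phi$ given the arrivals up to time $t$. An arrival $\xi$ at time $t$ changes $M_t$ by a matrix $J_\xi$, which is a conditional expectation of $D_\xi\Phi$. Thus $\|J_\xi\|\le\beta$, and $\|\int J_\xi^2d\nu\|\le\sigma^2$ by operator convexity of the square.

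For $|s|\le1/\beta$, the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ gives
$$
\frac d{dt}\mathbb E\operatorname{tr}e^{sM_t}\le\mathbb E\operatorname{tr}\Big[e^{sM_t}\int(e^{sJ_\xi}-1-sJ_\xi)\,d\nu\Big]\le s^2\sigma^2\,\mathbb E\operatorname{tr}e^{sM_t}.
$$
Take $s=\pm\eta^{-1}\log N$ and apply Markov's inequality.

(b) Let $\Psi=\Phi\oplus(-\Phi)$ and $\varrho=e^{\tau\Psi}/\operatorname{tr}e^{\tau\Psi}$. Where $\|\Phi\|\le1$, convexity and Golden–Thompson give
$$
\operatorname{tr}(\varrho\,D\Psi)\le DS\le\tau^{-1}\log\operatorname{tr}(\varrho\,e^{\tau D\Psi}).
$$
Since $\tau\beta\le1$, it follows that $(DS)^2\le4\operatorname{tr}(\varrho(D\Psi)^2)$.

If $\|\Phi(\omega)\|>1$, then $\|\Phi(\omega+\xi)\|>\frac34$, because otherwise removing $\xi$ would violate regularity. So $\min(S,\frac34)$ and $\chi\Phi$ have no increments at such $\omega$. Both are therefore $(C\beta,C\sigma)$-regular everywhere, and (a) applies to them.

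As $S\le0.3$ with probability at least $\frac12$, we get $S\le0.3+C\eta\le0.4$ w.o.p. On this event $\chi=1$. ∎

### C. Dressed plane waves

Call a function $a(p)$ on $p\ne0$ *admissible* if $a\ge\frac12(\varepsilon+m)$. When $H-z$ is positive definite on vectors of mean zero, define
$$
\psi_p=a(p)Ge_p\quad(p\ne0),\qquad \psi_0=u=e_0-GHe_0 .
$$
Thus $u$ is the unique vector with $\langle u\rangle=1$ for which $(H-z)u$ is constant. Without leaks, $u=e_0$.

Let $\Phi=\Phi_{z,a}$ be the direct sum of the matrix
$$
(\min a)\Big(G-\sum_{p\ne0}\frac{\hat e_p\hat e_p^*}{a(p)}\Big)
$$
and of one block $\left(\begin{smallmatrix}0&w\\ \bar w&0\end{smallmatrix}\right)$ for each $p$ (including $0$) and each $x$, where $w=\bar e_p(x)\psi_p(x)-1$. Theorem 1 follows once $\|\Phi_{z_m,\varepsilon+m}\|\lesssim\delta$. Put
$$
r_p=\mathbb E\,\chi\,[a(p)(\hat e_p,G\hat e_p)-1].
$$

**Lemma 2.** For admissible $a$, the matrix $\Phi$ is $(CA,C\sqrt{\rho B})$-regular wherever $\|\Phi\|\le1$. If $\nu$ is translation invariant, then $\|\mathbb E\chi\Phi\|=\max_{p\ne0}|r_p|$.

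*Proof.* If $\|\Phi\|\le1$, then $|\psi_p(x)|\le2$ and $\|G\|\le2/\min a$. From
$$
G_{xy}=\frac1N\sum_{p\ne0}\frac{\psi_p(x)\bar e_p(y)}{a(p)}\tag{4.2}
$$
and Parseval's identity we obtain
$$
|G_{xy}|\lesssim A,\qquad\|G\mathbb 1_x\|^2\lesssim B.\tag{4.3}
$$
In particular $b^{\mathsf T}Gb\le\frac12$, so changing $H$ by $h\,bb^{\mathsf T}$ preserves positivity. With $\tilde h=h/(1+h\,b^{\mathsf T}Gb)$, the resulting changes are
$$
DG=-\tilde h\,Gbb^{\mathsf T}G,\qquad D\psi_p=-\tilde h\,(b^{\mathsf T}\psi_p)\,Gb.\tag{4.4}
$$
For $p=0$ this follows from the characterization of $u$.

Thus $|D\psi_p(x)|\lesssim|b^{\mathsf T}G\mathbb 1_x|\lesssim A$, and (4.1) gives $\int|D\psi_p(x)|^2d\nu\lesssim\rho B$. For the first block, $\|DG\|\lesssim\|G\|\,b^{\mathsf T}Gb\lesssim A\|G\|$ and
$$
\Big\|\int(DG)^2d\nu\Big\|\lesssim B\,\Big\|G\Big(\int bb^{\mathsf T}d\nu\Big)G\Big\|\lesssim\rho B\|G\|^2 .
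$$
This proves regularity.

The cutoff $\chi$ is invariant under translations of $\omega$. Hence the mean of $\chi$ times the first block is diagonal in the plane waves, with entries $r_p\min a/a(p)$. Also $\mathbb E\chi w$ does not depend on $x$. Averaging over $x$ shows that it equals $r_p$ for $p\ne0$ and vanishes for $p=0$. ∎

Lemma 1 thus applies with $\eta\lesssim\delta$. We write $\Omega=\{\|\Phi\|\le\frac25\}$. On $\Omega$, $\chi=1$ both before and after a point is added or removed.

## V. From shortcuts to a local problem

Concentration does not determine the mean of $G$. To find it we deform the network, keeping this mean almost constant, until no shortcuts remain.

### A. Replacing shortcuts by leaks

In electrical terms, one end of a shortcut sees a unit resistor in series with the resistance $G_{yy}$ at the other end $y$. We therefore replace a shortcut by two leaks whose parameters $\gamma$ are distributed as $G_{yy}$.

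Fix $z$ and an admissible $a$, and let $T=N^{30}$. Given $\mathbb P_j$, let $\pi_j$ be the law of $\chi G_{00}$ under it. We obtain $\mathbb P_{j+1}$ by lowering the shortcut intensity by $\rho/(2NT)$ per ordered pair and adding leaks of intensity $(\rho/T)\pi_j(d\gamma)$ at every node. All these laws are translation invariant, and $\mathbb P_T$ has no shortcuts.

**Lemma 3.** Suppose $\|\Phi\|=O(\delta)$ w.o.p. under $\mathbb P_0$. Then $\|\Phi\|=O(\delta)$ w.o.p. under every $\mathbb P_j$, and uniformly in $j$ and $p\ne0$,
$$
|r_p^{(j)}-r_p^{(0)}|\le C\rho B+N^{-10}.\tag{5.1}
$$

*Proof.* Assume that $\Omega$ holds w.o.p. under $\mathbb P_j$. We bound one step.

For $|F|\le1$, changing the intensity from $\nu$ to $\nu'$ changes $\mathbb EF$ by $\mathbb E\int D_\xi F\,d(\nu'-\nu)+O(\|\nu'-\nu\|_{\rm TV}^2)$. With (4.4) this gives
$$
r_p^{(j+1)}-r_p^{(j)}=\frac{\rho}{Ta(p)}\,\mathbb E_j[1_\Omega(I_p-I_p')]+O(N^{-20}/T),\tag{5.2}
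$$
where
$$
I_p=\frac1{2N^2}\sum_{x,y}\frac{|\psi_p(x)-\psi_p(y)|^2}{1+G_{xx}+G_{yy}-2G_{xy}},\qquad
I'_p=\frac1N\sum_x\int\frac{|\psi_p(x)|^2\,\pi_j(d\gamma)}{1+G_{xx}+\gamma}.
$$
By (4.3), $N^{-1}\sum_y|G_{xy}|\lesssim\sqrt{B/N}$. So we may delete $G_{xy}$ from $I_p$ at a cost $O(\sqrt{B/N})$. For $s\ge0$ put
$$
\varphi_s(x)=e^{-s\chi G_{xx}},\qquad Y_s=\langle\varphi_s\rangle,\qquad X_{p,s}=\chi\langle\psi_p\varphi_s\rangle .
$$
Our choice of $\pi_j$ gives $\int e^{-s\gamma}\pi_j(d\gamma)=\mathbb E_jY_s$. Writing each reciprocal as a Laplace integral, we find on $\Omega$
$$
I_p-I_p'=\int_0^\infty e^{-s}\Big[(Y_s-\mathbb E_jY_s)\langle|\psi_p|^2\varphi_s\rangle-|X_{p,s}|^2\Big]ds+O(\sqrt{B/N}).\tag{5.3}
$$

We bound both terms by the Poincaré inequality, in which the complement of $\Omega$ contributes $O(N^{-98})$. On $\Omega$ we have $\langle|D\varphi_s|\rangle\lesssim s\|Gb\|^2/N\lesssim sB/N$. The total intensity is $O(\rho N)$ and $\rho B\le1$, so
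$$
\operatorname{Var}Y_s\lesssim(1+s^2)B/N .
$$

Translating $\omega$ by $y$ multiplies $X_{p,s}$ by $e_p(y)$. Hence $X_{p,s}$ has mean zero for $p\ne0$. On $\Omega$,
$$
|DX_{p,s}|\lesssim\frac{|b^{\mathsf T}G\varphi_s|+sB}{N},\qquad
\|G\varphi_s\|^2=N\sum_{p'\ne0}\frac{|X_{p',s}|^2}{a(p')^2}.
$$
The Poincaré inequality and (4.1) therefore give a closed inequality,
$$
\max_{p\ne0}\mathbb E_j|X_{p,s}|^2\le C\rho B\max_{p\ne0}\mathbb E_j|X_{p,s}|^2+C(1+s^2)\frac BN .
$$
Since $\rho B$ is small, the first term on the right can be absorbed.

Now (5.3) yields $\mathbb E_j1_\Omega|I_p-I_p'|\lesssim\sqrt{B/N}$. Moreover $1/a(p)\le2\sqrt{NB}$ by the definition of $B$. So the step (5.2) is at most $(C\rho B+N^{-10})/T$ in absolute value.

We conclude by induction. Suppose the lemma holds up to $j$. Summing the steps gives (5.1) for $j+1$. The laws $\mathbb P_j$ and $\mathbb P_{j+1}$ differ by $O(N^2/T)$ in total variation, so $\mathbb P_{j+1}(\|\Phi\|\le\frac14)\ge\frac12$. Lemmas 1 and 2 then give
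$$
\|\Phi\|\le\max_p|r_p^{(0)}|+C\delta
$$
w.o.p. under $\mathbb P_{j+1}$, with $C$ independent of $j$. ∎

### B. The dispersion relation of the local problem

**Lemma 4.** Under the hypothesis of Lemma 3, define the random number $\mu$ by $(H-z)u=\mu e_0$. On an event $\Omega'$ with $\mathbb P_T(\Omega')\ge1-2N^{-100}$,
$$
a(p)=(1+O(\delta))(\varepsilon(p)+\mu)\qquad\text{for all }p\ne0.
$$

*Proof.* Let $H_{\rm lat}$ be the Laplacian of the surviving lattice edges. Its mean $\bar H$ has eigenvalues $\varepsilon(p)$. For a lattice edge of displacement $y$, (3.1) gives
$$
b^{\mathsf T}\bar H^{-1}b=\frac1N\sum_{p\ne0}\frac{|e^{ip\cdot y}-1|^2}{\varepsilon(p)}\lesssim\frac1k .
$$
So $\bar H^{-1/2}H_{\rm lat}\bar H^{-1/2}$, acting on vectors of mean zero, is $(C/k,C\sqrt{q/k})$-regular everywhere. By Lemma 1(a), w.o.p.
$$
(1-C\delta)\bar H\le H_{\rm lat}\le(1+C\delta)\bar H.
$$
Let $\Omega'$ be the event that this holds and $\|\Phi\|=O(\delta)$. On it, $u=1+O(\delta)$ at every node.

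Under $\mathbb P_T$, the matrix $H-H_{\rm lat}$ is diagonal. Expanding both sides shows that for every $f$,
$$
(uf,(H-z)uf)=\sum_{\{x,y\}}u(x)u(y)|f(x)-f(y)|^2+\mu\sum_xu(x)|f(x)|^2,\tag{5.4}
$$
where the first sum runs over surviving edges. That sum equals $(1+O(\delta))(f,\bar Hf)$.

First take $f=\psi_p/u=e_p+O(\delta)$. The left side of (5.4) is $a(p)(\psi_p,e_p)=(1+O(\delta))Na(p)$. Also $(f,\bar Hf)\ge\varepsilon(p)|(\hat e_p,f)|^2$. Hence
$$
a(p)\ge\varepsilon(p)+\mu-O\big(\delta(a(p)+\varepsilon(p)+|\mu|)\big).
$$

Next put $\hat u_p=\langle ue_p\rangle=O(\delta)$ and take $f=e_p-\hat u_p$. Then $uf$ has mean zero, and
$$
(e_p,uf)=\sum_xu(x)|f(x)|^2=N(1-|\hat u_p|^2).
$$
The Cauchy–Schwarz inequality $|(e_p,uf)|^2\le(e_p,Ge_p)(uf,(H-z)uf)$ becomes
$$
(1-|\hat u_p|^2)^2\le(\hat e_p,G\hat e_p)\big[(1+O(\delta))\varepsilon(p)+\mu(1-|\hat u_p|^2)\big].\tag{5.5}
$$
Since $(\hat e_p,G\hat e_p)=(1+O(\delta))/a(p)$, this is the matching upper bound on $a(p)$. Finally $\varepsilon\le2a$, so the two bounds imply $|\mu|\lesssim a(p)$, and the lemma follows. ∎

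### C. Approaching the spectral edge

*Proof of Theorem 1.* Let $K$ be a constant to be fixed below, and take $\delta$ small compared with $1/K$. Call a pair $(z,m')$ *good* if
$$
\varepsilon_2+m'\ge\tfrac34(\varepsilon_2+m)\quad\text{and}\quad\|\Phi_{z,\varepsilon+m'}\|\le K\delta\ \text{ w.o.p. under }\mathbb P_0 .
$$
For each configuration, $\Phi_{-m',\varepsilon+m'}\to0$ as $m'\to\infty$. So $(-m',m')$ is good for large $m'$.

Let $(z,m')$ be good with $m'>m$. Put $z'=z+N^{-10}$ and $a=\varepsilon+m'$. We have $G(z')=(1-N^{-10}G(z))^{-1}G(z)$, and $\|G(z)\|\lesssim N^2$ w.o.p. Hence $\|\Phi_{z',a}\|\le(K+1)\delta$ w.o.p., and $|r_p|\le(K+2)\delta$ at $z'$.

The function $\tilde a(p)=a(p)/(1+r_p)$ is admissible. Passing from $a$ to $\tilde a$ subtracts the means computed in Lemma 2 and rescales the blocks by factors close to one. By Lemma 1, therefore, $\|\Phi_{z',\tilde a}\|\le C\delta$ w.o.p., with $C$ *independent of $K$*.

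Apply Lemmas 3 and 4 to $(z',\tilde a)$, and let $m''$ be the value of $\mu$ at one configuration in $\Omega'$. Then $\tilde a=(1+O(\delta))(\varepsilon+m'')$. So $\|\Phi_{z',\varepsilon+m''}\|\le C'\delta$ w.o.p. under $\mathbb P_0$, with $C'$ again independent of $K$. Fix $K=C'$. Since
$$
\varepsilon_2+m''=(1+O(K\delta))(\varepsilon_2+m'),\tag{5.6}
$$
the pair $(z',m'')$ is good.

Iterate this step. A good pair has $z<\lambda_2$ w.o.p., so $z$ cannot grow indefinitely. After finitely many steps we therefore reach $m''\le m$. At the first such step, (5.6) shows that $m-m''\lesssim\delta(\varepsilon_2+m)$. With $z_m$ the corresponding value of $z'$,
$$
\|\Phi_{z_m,\varepsilon+m}\|\lesssim\delta_m\quad\text{w.o.p. under }\mathbb P_0.\tag{5.7}
$$
∎

## VI. Relaxation rates and slow modes

We now prove Theorem 2, writing $\delta=\delta_0$.

### A. The eigenvalues

By (5.7) and Weyl's inequality, w.o.p.
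$$
\Big|\frac1{\lambda_j-z_m}-\frac1{\varepsilon_j+m}\Big|\lesssim\frac{\delta}{\varepsilon_2+m}\qquad(2\le j\le N),
$$
because $\delta_m\le\delta_0$. The choice $m=0$, $j=2$ gives $\lambda_2=z_0+\varepsilon_2+O(\delta\varepsilon_2)$. The choice $m=\varepsilon_l$, with $j=2$ and $j=l$, gives
$$
\lambda_l-\lambda_2=\varepsilon_l-\varepsilon_2+O(\delta\varepsilon_l).
$$
A union bound over $l$ proves part (a).

### B. The offset

Apply Lemmas 3 and 4 with $z=z_0$ and $a=\varepsilon$. On $\Omega'$ we have $|\mu|\lesssim\delta\varepsilon_2$ and
$$
z_0+\mu=\langle Hu\rangle=\frac1N\sum_{{\rm leaks}\ (x,\gamma)}\frac{u(x)}{1+\gamma}.
$$
Multiply the last expression by $\chi$ and take its expectation. The product is bounded by $2/N$ times the number of leaks, so the complement of $\Omega'$ contributes $O(N^{-40})$.

By (4.4), adding the leak $(x,\gamma)$ multiplies $u(x)$ by $(1+\gamma)/(1+\gamma+G_{xx})$. With $\bar\pi=T^{-1}\sum_{j<T}\pi_j$, the Mecke formula gives
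$$
z_0=\rho\,\mathbb E_T\Big[1_{\Omega'}\frac1N\sum_x\int\frac{u(x)\,\bar\pi(d\gamma)}{1+\gamma+G_{xx}}\Big]+O(\delta\varepsilon_2).
$$
By (4.2), $G_{xx}=(1+O(\delta))A_0$ w.o.p. at every stage. The same therefore holds for $\gamma$ under $\bar\pi$. Since $\langle u\rangle=1$ and $A_0\le\delta$, we obtain (3.5).

### C. The eigenvectors

Constants in this subsection may depend on $l$. Write $p=2\pi n/L$, and let $j$ be the value of $|n|^2$ for $p_l$. As $k/N\to0$, (3.1) gives $\varepsilon(p)/\varepsilon_2\to|n|^2$ for each fixed $n$. It also gives $\varepsilon(p)/\varepsilon_2\gtrsim\min(|n|^2,L^2/R^2)$.

Let $\Gamma$ be the circle $|\zeta-j\varepsilon_2|=\varepsilon_2/2$. Join it to the origin by the path $0\to i\varepsilon_2/2\to(j+i/2)\varepsilon_2$. For small $k/N$, the circle encloses exactly those $\varepsilon(p)$ with $|n|^2=j$. Both circle and path stay at distance at least $\varepsilon_2/3$ from all $\varepsilon(p)$ with $p\ne0$.

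For $\zeta$ on these curves and $|n|^2=j$, put
$$
G^\zeta=G(z_0+\zeta)=(1-\zeta G)^{-1}G,\qquad\psi^\zeta_p=(\varepsilon(p)-\zeta)G^\zeta e_p,
$$
where $G=G(z_0)$. Let $\Phi=\Phi_{z_0,\varepsilon}$. If $\|\Phi\|\le c'$ for a small constant $c'$, then $(1-\zeta G)^{-1}$ has bounded norm and differs by $O(\|\Phi\|)$ from its value with $G$ replaced by $\sum_{p\ne0}\hat e_p\hat e_p^*/\varepsilon(p)$. In particular $\langle\bar e_p\psi_p^\zeta\rangle=1+O(\|\Phi\|)$. Since $G^\zeta=G^{1/2}(1-\zeta G)^{-1}G^{1/2}$ as well, (4.3) holds for $G^\zeta$. The identities (4.4) hold for $G^\zeta$ and $\psi_p^\zeta$.

Let $\Phi^\zeta$ be $\Phi/c'$ enlarged by the blocks with entries $\bar e_p(x)\psi_p^\zeta(x)-1$. The proof of Lemma 2 shows that it satisfies the regularity hypothesis of Lemma 1(b) with $\eta\lesssim\delta$, and that its truncated mean is $O(\delta)$. Hence
$$
\mathbb P_0(\|\Phi^\zeta\|\le\tfrac14)\ge\tfrac12\quad\Longrightarrow\quad\|\Phi^\zeta\|\lesssim\delta\ \text{ w.o.p.}
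$$
The premise holds at $\zeta=0$. When $\|\Phi\|\le c'$ we have $\|\partial_\zeta\psi_p^\zeta\|_\infty\lesssim N^3$, so the conclusion propagates along the curves in steps of $N^{-10}$. A union bound over $O(N^{11})$ steps gives $\|\psi_p^\zeta-e_p\|_\infty\lesssim\delta$ on all of $\Gamma$.

The spectral projection $P$ of $H-z_0$ on vectors of mean zero, for the interior of $\Gamma$, thus satisfies
$$
Pe_p=\frac1{2\pi i}\oint_\Gamma\frac{\psi_p^\zeta\,d\zeta}{\zeta-\varepsilon(p)}=e_p+O(\delta)
$$
uniformly over the nodes. By part (a), $\Gamma$ encloses $\lambda_l-z_0$, and the rank of $P$ is the number of $n$ with $|n|^2=j$. So the vectors $Pe_p$ span its range. This proves part (b). ∎

### D. Networks without multiple edges

The mean field weights in [3] correspond to reinserting the cut edges on distinct vacant pairs. For $d\ge3$ our argument covers this rule too.

**Corollary.** Let $d\ge3$, let $q$ be fixed, and suppose $\delta_0\to0$ and $k\ll N$. Reinsert the cut edges on a uniformly chosen set of vacant pairs of distinct nodes. Then Theorem 2(a) and (b) hold with probability tending to one, for some deterministic $z_0$, with $\delta_0$ replaced by $\delta_0+(k/N)^{1/3}$.

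*Proof.* In the Poisson model, merge multiple edges. Replace $\rho$ by $\rho'\asymp\rho$, where
$$
1-e^{-\rho'/N}=w:=\frac{qk}{N-1-(1-q)k}.
$$
Each point still changes $H$ by $h\,bb^{\mathsf T}$, possibly with $h=0$. The only change in Sections IV B to V is that occupied pairs are missing from $I_p$. Their contribution is at most
$$
N^{-2}(\psi_p,H\psi_p)\lesssim(\max(z,0)+a(p))/N.
$$
We have $z\lesssim\rho+\varepsilon_2$, since $z<\lambda_2$ w.o.p. and $\mathbb E_0\lambda_2\le\rho'+\varepsilon_2$. So (5.1) acquires the extra term
$$
O\big(\rho^2/(N\varepsilon_2)+\rho/N\big)=O\big((k/N)^{1/3}\big).
$$
With $\delta$ enlarged accordingly, Sections V, VI A and VI C apply unchanged.

Let $\bar n=\rho N/2$. Given $n$ cut edges, the number of refilled pairs is binomial, with mean $\bar n+w(n-\bar n)$ and variance of order $\bar n$. By the local limit theorem it equals $n$ with probability at least $N^{-2}$ whenever $|n-\bar n|\le\sqrt{\bar n}(\log N)^{1/4}$. This range of $n$ has probability tending to one, and conditioning on equality gives the required law. ∎

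## VII. Breakdown below four dimensions

We now prove Theorem 3. We show that some region has so few shortcuts that it relaxes more slowly than any plane wave.

### A. The relevant scale

Fix a small constant $\kappa>0$, and define $\ell$, $m$ and $V$ by
$$
\frac{q\,\ell^{4-d}}{k^2}=\frac{\kappa^2}{\log N},\qquad m=\frac k{\ell^2},\qquad V=k\ell^d .
$$
Thus $V$ is comparable to the volume of a cube of side $R\ell$. The hypotheses give $\ell\to\infty$ and $q\ell^2\to\infty$, and
$$
\frac{\rho}{m^2V}=\frac{\kappa^2}{\log N},\qquad\frac VN\le N^{-\theta/3},\qquad\frac{\rho V}{\log N}=\frac{q^2\ell^4}{\kappa^2}\to\infty.\tag{7.1}
$$
In particular $\varepsilon_2\ll m$.

From (3.1), $B_m\lesssim k^{-2}+(m^2V)^{-1}$. Likewise $A_m\lesssim k^{-1}+\ell k^{-2}$ if $d=1$, and $A_m\lesssim k^{-1}+k^{-2}\log N$ otherwise. By (3.4), for large $N$,
$$
\delta_m\lesssim\kappa,\qquad\rho B_m\lesssim\frac1{\log N},\qquad\frac{\rho}{m^2N}+\frac{B_m}N\lesssim N^{-\theta/3}.\tag{7.2}
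$$
So (5.7) and Lemmas 3 and 4 apply with $z=z_m$ and $a=\varepsilon+m$. The matrix $m\,\mathbb E_0\chi G$ is diagonal in the plane waves. Call its entries $g_p$.

**Lemma 5.** There is a number $g_*\asymp1$ such that, uniformly in $p\ne0$,
$$
g_*-C\varepsilon(p)/m-o(1)\le g_p\le g_*+o(1).
$$

*Proof.* By (5.1) and (7.2) we may compute $g_p$ under $\mathbb P_T$, at a cost $o(1)$. On $\Omega'$, Lemma 4 gives $\mu=(1+O(\kappa))m$.

Put $\phi=Ge_p$. By Cauchy–Schwarz and (5.4),
$$
(e_p,\phi)^2\le N\sum_x\frac{|\phi(x)|^2}{u(x)}\le\frac N\mu(\phi,(H-z)\phi)=\frac N\mu(e_p,\phi).
$$
Together with (5.5), this gives
$$
1-2|\hat u_p|^2-2\varepsilon(p)/\mu\le\mu\,(\hat e_p,G\hat e_p)\le1 .
$$
The variable $\chi\hat u_p$ has mean zero by translation invariance. On $\Omega$, (4.4) gives $|D\hat u_p|\lesssim1/(mN)$. Its variance is therefore $O(\rho/(m^2N)+N^{-98})=o(1)$. Take $g_*=\mathbb E_T[1_{\Omega'}m/\mu]$. ∎

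### B. A slow region

**Lemma 6.** There is a constant $\Delta>0$, depending also on $\theta$ and $\kappa$, such that $m\|G\|\ge g_*+\Delta/2$ w.o.p. under $\mathbb P_0$.

*Proof.* Let $M$ be a large constant. Let $\mathcal P=\{p\ne0:|p|_\infty\le1/(MR\ell)\}$ and $J=|\mathcal P|\asymp N/(M^dV)$. Define real unit vectors $f_y$, concentrated near $y$, and numbers $Z_y$ by
$$
f_y=J^{-1/2}\sum_{p\in\mathcal P}\bar e_p(y)\hat e_p,\qquad Z_y=\chi\,m\,(f_y,Gf_y)\in[0,2].
$$
On $\mathcal P$ we have $\varepsilon(p)\lesssim m/M^2$. Lemma 5 gives
$$
\mathbb E_0Z_y\ge g_*-CM^{-2}-o(1).\tag{7.3}
$$

Let $Q=\{x:|x|_\infty\le MR\ell/(10d)\}$, so that $|Q|\asymp N/J$. The vector
$$
w=mGf_0=(JN)^{-1/2}\sum_{p\in\mathcal P}\frac m{a(p)}\psi_p
$$
has mean zero. On $\Omega$ it satisfies $w\ge\frac14\sqrt{J/N}$ throughout $Q$.

Let $\mathbb P^t$ be obtained from $\mathbb P_0$ by multiplying the intensity of the shortcuts $(x,y)$ with $x\in Q$ by $1-t$. Its density with respect to $\mathbb P_0$ has second moment $\exp(t^2\rho|Q|/2)$. Choose $t_*$ so that this equals $N^{\theta/20}$. We may assume $\theta\le1$, and $t_*\to0$ by (7.1).

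For $t\le t_*$, Cauchy–Schwarz gives $\mathbb P^t(\Omega^c)\le N^{-49}$. On $\Omega$, adding the shortcut $(x,y)$ lowers $Z_0$ by at least $|w(x)-w(y)|^2/(2m)$. Hence
$$
\frac d{dt}\mathbb E^tZ_0=-\frac\rho{2N}\sum_{x\in Q}\sum_y\mathbb E^tD_{(x,y)}Z_0\gtrsim\frac\rho m .
$$
By (7.1), the total gain up to $t_*$ is at least
$$
\Delta:=c\,\kappa\sqrt\theta\,M^{-d/2}.
$$
Because $d<4$, we can fix $M$ so large that the loss $CM^{-2}$ in (7.3) is at most $\Delta/4$.

Thus $\mathbb E^{t_*}(Z_0-g_*-\Delta/2)_+\ge\Delta/5$ for large $N$. Put
$$
W=\frac1N\sum_y(Z_y-g_*-\Delta/2)_+ .
$$
Cauchy–Schwarz and translation invariance give $\mathbb E_0W\ge c\Delta^2N^{-\theta/20}$.

On $\Omega$, adding or removing a point changes $W$ by at most
$$
\frac{2m}N\sum_y|b^{\mathsf T}Gf_y|^2=\frac{2m}J\sum_{p\in\mathcal P}|b^{\mathsf T}G\hat e_p|^2\lesssim\frac1{mN}.
$$
By (7.2) and $\rho N\ge1$, the variable $W/\mathbb E_0W$ is regular on $\Omega$ with $\beta,\sigma\le N^{-\theta/10}$. Its variance tends to zero by the Poincaré inequality.

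Lemma 1(b) now applies to $3\Phi\oplus(W/\mathbb E_0W-1)$, whose norm is at most one only inside $\Omega$. It shows that $W>0$ w.o.p. Then some $Z_y$ exceeds $g_*+\Delta/2$. ∎

### C. The slowest mode

*Proof of Theorem 3.* For $p\ne0$ put $\phi_p=(mG-g_p)\hat e_p$ and $U_p=\|\phi_p\|^2$. On $\Omega$, (4.4) gives $\|D\phi_p\|^2\lesssim B_m/N$. The vector $\chi mG\hat e_p$ has mean $g_p\hat e_p$. Applying the Poincaré inequality to its coordinates, we get
$$
\mathbb E_0[1_\Omega U_p]\lesssim\rho B_m+N^{-90}\lesssim1/\log N .
$$

On $\Omega$ we also have $\|\phi_p\|\lesssim1$, and adding or removing a point changes $U_p$ by
$$
O\big(N^{-1/2}|b^{\mathsf T}G\phi_p|+B_m/N\big).
$$
By (4.1), (4.3) and (7.2), $U_p$ is regular on $\Omega$ with $\beta,\sigma\lesssim N^{-\theta/6}$. Apply Lemma 1(b) to $3\Phi\oplus(U_p\log N/C_1)$, with $C_1$ large enough for Markov's inequality to supply the hypothesis. It gives $U_p\le C_1/\log N$ w.o.p.

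Take a union bound over $p$, and let $v$ be a unit eigenvector of $\lambda_2$ with mean zero. Then $Gv=\|G\|v$, so
$$
(m\|G\|-g_p)\,|(v,\hat e_p)|=|(v,\phi_p)|\le\sqrt{U_p}.
$$
By Lemmas 5 and 6, the first factor is at least $\Delta/3$ for large $N$. Hence $|(v,\hat e_p)|^2\le9C_1/(\Delta^2\log N)$ for every $p\ne0$. The overlap with $\hat e_0$ is zero. ∎

## VIII. Summary and discussion

We have compared the relaxation modes of undirected rewired lattices with those of the averaged network. The comparison is governed by the sum $\rho N^{-1}\sum_{p\ne0}\varepsilon(p)^{-2}$. For $d\ge4$, long waves contribute at most a logarithm to it. The mean field rates then hold for $k\gg\log N$, up to a common shift, and so do the slowest mean field modes if also $k\ll N$.

For $d\le3$, long waves contribute $\alpha$. Enlarging a region by a factor $M$ reduces the cost of confining a mode to it like $M^{-2}$, while the gain from a shortage of shortcuts falls only like $M^{-d/2}$. Under the hypotheses of Theorem 3, such regions push $\lambda_2$ below the rates of all plane waves. On the ring at fixed $q$, the slowest mode is thus of mean field form only for $k\ge N^{3/5-o(1)}$.

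Several questions remain open. For $d\le3$ we have not treated the range between $\alpha\asymp1/\log N$ and $\alpha=N^\theta$. Theorem 3 uses a localized trial vector, but it does not prove that the slowest mode is itself localized in space. Directed networks, and the rewiring rule of [1] that keeps one end of each edge, are not covered. In both cases a cut and a shortcut share a node, so the interpolation of Section V would have to treat them together.
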